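# On Approximate Extended Formulations for Steiner Forests in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

─── **Abstract** ───

Feldmann and Rai gave an exact linear program (LP) of size $O(3^k|E|)$ for STEINER TREE with $k$ terminals and non-negative weights. We show that, in graphs excluding a minor, such programs also determine instances with arbitrarily many terminals up to any desired accuracy. This holds for the more general STEINER FOREST problem.

Let $P_k$ be the relaxation in which, for every $k$ demand pairs, the edge variables must dominate a convex combination of forests connecting these pairs. We prove that for all $h$ and $\varepsilon>0$ there is a $k$ such that $P_k$ has integrality gap at most $1+\varepsilon$ on every $K_h$-minor-free graph, for all demands and all non-negative weights. For fixed $h$ and $\varepsilon$ this gives a polynomial-size LP whose constraints do not depend on the weights. The class of all graphs is the only minor-closed class on which the gap of $P_k$ does not tend to 1.

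## 1 Introduction

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it, and its *size* is the number of its inequalities. An algorithm may inspect the weights before deciding what to do, whereas one formulation must serve all weights. This restriction matters: the matching polytope has no formulation of subexponential size [19].

Feldmann and Rai [12] asked to what extent parameterized algorithms have polyhedral counterparts. They showed that the Steiner tree polytope can require exponential size even for two terminals. For non-negative weights, however, they obtained an exact LP with $O(3^k|E|)$ constraints, which mirrors the Dreyfus-Wagner algorithm [10]. We ask how much of a large instance is captured by imposing their program on all of its small subinstances.

We study this question for STEINER FOREST. The input is a connected graph $G=(V,E)$ with weights $w\ge0$ and a set $D$ of vertex pairs. The pairs are called *demands* and their ends *terminals*. We write $\mathrm{opt}(G,D,w)$ for the least weight of a forest that connects the two ends of each demand, omitting $w$ when it is clear. STEINER TREE is the case in which all demands share a vertex. Define

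$$SF(G,D)=\mathrm{conv}\{\chi^F: F\text{ connects every demand of }D\}+\mathbb R_+^E,$$

$$P_k(G,D)=\bigcap_{D'\subseteq D,\ |D'|\le k}SF(G,D').$$

The polyhedron $P_1$ is the classical cut relaxation, whose gap is 2 already on cycles. Our main result is that the gap of $P_k$ tends to 1 when a minor is excluded.

▶ **Theorem 1.** *For all $h\ge4$ and $0<\varepsilon<1$ there is an integer $k\le h^{2^{O(1/\varepsilon^6)}}$ such that, for every connected $K_h$-minor-free graph $G$ and every demand set $D$,*

$$(1+\varepsilon)\,P_k(G,D)\subseteq SF(G,D)\subseteq P_k(G,D).$$

Only $G$ has to exclude a minor. The demands may form any graph.

▶ **Corollary 2.** *For fixed $h$ and $\varepsilon$, STEINER FOREST on $K_h$-minor-free graphs has an LP relaxation of polynomial size, computable in polynomial time from $G$ and $D$ alone, whose integrality gap is at most $1+\varepsilon$ for all non-negative weights.*

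We know of no earlier polynomial-size relaxations of STEINER FOREST with gap tending to 1, even for planar graphs. The exponent in Corollary 2 is very large. Our proof bounds the gap and does not provide an efficient rounding algorithm.

Theorem 1 is also a Helly-type theorem. Suppose that the edge capacities of a $K_h$-minor-free graph admit, for every $k$ demands, a fractional packing of value $p$ of forests connecting them. Then they admit a fractional packing of value $p/(1+\varepsilon)$ of forests connecting all demands.

### 1.1 Our techniques

The main obstacle is that different distance scales interact in a forest. A dense line of terminals with short demands need not be connected, so it cannot be contracted. A long demand may still run along this line and share edges with arbitrarily many short ones. We keep such lines and treat them by sampling.

In Section 3 we consider graphs obtained by boundedly many nested series compositions, each of unbounded length. Sampling a constant number of members of a series composition and scaling up their weights nearly preserves the optimum. Since the weights do not increase in expectation, this bounds the gap of $P_k$.

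Section 4 contains the main step, a structure theorem. It reroutes any fractional solution in a minor-free graph into such graphs, glued together at cut vertices. The error is a small fraction of the fractional cost plus the weight of a tree through all terminals. The starting point is that, at most scales, this tree looks like a collection of long, well-separated lines. Nearly straight lines give series compositions. Every other line can be charged to a decrease in length, which limits the nesting depth. What remains is broken up by separators.

A tree through all terminals can be much heavier than the optimal forest. In Section 5 we remove this part of the error by splitting the instance along cuts of very small fractional capacity.

### 1.2 Related results

The cut relaxation has gap at most 2 [1, 13]. Paschmanns and Traub [17] note that no polynomial-time solvable relaxation of STEINER FOREST is known to have gap below 2 in general graphs. A candidate is studied in [9]. Approximation schemes in planar graphs are known for STEINER TREE [8] and STEINER FOREST [7, 11], and the latter problem is NP-hard at treewidth 3 [7]. Le [16] recently obtained a randomized approximation scheme for STEINER TREE in minor-free graphs. These schemes use spanners or embeddings that depend on the weights, so they do not directly give a formulation.

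Deriving inequalities from small projected instances is the idea behind the local cuts of Applegate et al. [3], which Althaus et al. [2] applied to STEINER TREE. Our proof uses portals and random cuts as in Arora [4], and shifting as in Baker [5]. Lemma 8 is in the spirit of Jones' travelling salesman theorem [15]. Lemma 9 adapts the separator argument of Plotkin, Rao and Smith [18]. Section 5 plays the role that prize-collecting clustering has in [7].

## 2 The linear program

We use the result of [12] in the following form. For a connected graph and a terminal set $T$, the convex hull of the Steiner trees for $T$, plus $\mathbb R_+^E$, has an explicit extended formulation of size $O(3^{|T|}|E|)$.

▶ **Lemma 3.** *For $D\neq\emptyset$, the polyhedron $P_k(G,D)$ has an explicit extended formulation of size $|D|^k\,2^{O(k\log k)}|E|$.*

**Proof.** Let $|D'|\le k$. For each partition of $D'$, take the Minkowski sum of the polyhedra of [12] for the terminal sets of its classes. This sum lies in $SF(G,D')$, and every minimal feasible forest lies in one such sum. All the sums have recession cone $\mathbb R_+^E$. Balas' construction [6] therefore describes the convex hull of their union, which is $SF(G,D')$, in size linear in their total size. We impose the resulting systems on one common vector $x$. ◀

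Corollary 2 thus follows from Theorem 1. To see that a minor must be excluded, take $K_n$ with unit weights, $n>2k$, and all pairs as demands. The ends of any $k$ demands are connected by a star centred at a random other vertex. Hence $x\equiv 1/(n-2k)$ lies in $P_k$. For fixed $k$ its cost is $(1/2+o(1))n$, while the optimum is $n-1$.

A *routing* $\psi$ of $G$ in a graph $H$ maps vertices to vertices, and each edge $uv$ to a possibly empty walk from $\psi(u)$ to $\psi(v)$. The *load* $(\psi x)_{e'}$ of an edge $e'$ of $H$ is the sum of $x_e$ over all occurrences of $e'$ in the walks $\psi(e)$. Routings can be composed.

▶ **Lemma 4.** *If $x\in P_k(G,D)$, then $\psi x\in P_k(H,\psi D)$.*

**Proof.** Any $k$ pairs of $\psi D$ are the images of at most $k$ pairs of $D$. The vector $x$ dominates a convex combination of forests for the latter. The images of these forests connect the former, and $\psi x$ dominates the same combination of the images. ◀

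In particular we may subdivide an edge, dividing its weight among the new edges and copying its $x$-value. For $h\ge4$ this preserves $K_h$-minor-freeness.

## 3 Graphs of bounded depth

A *$(K,0)$-graph* is an arbitrary graph with at most $K$ *marked* vertices. It is its own *frame*. For $r\ge1$, a *$(K,r)$-graph* consists of a $(K,0)$-graph, its frame, together with at most $K$ *chains*, each glued between two distinct marked vertices of the frame.

A chain is a series composition of any number of *beads*. A bead is a $(K,r-1)$-graph in which two distinct marked frame vertices are designated as *poles*, and consecutive beads share one pole. Marked vertices of beads count as marked in the whole graph. A *spine* is an edge set $R$ such that, for every bead $g$ at any depth, $R\cap E(g)$ connects all marked vertices of $g$.

▶ **Lemma 5.** *Let $H$ be a $(K,r)$-graph with weights $w\ge0$, spine $R$, and demands $D$ between marked vertices. Fix a chain of its frame, let $W$ be the weight of $R$ in this chain, and let $0<\eta<1$. There are random multipliers $\lambda_g\ge0$ for the beads of the chain, with $\mathbb E\lambda_g\le1$ and only $O(\eta^{-3})$ of them non-zero, such that*

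$$\mathrm{opt}(H,D,w)\le\mathbb E\,\mathrm{opt}(H,D,w^\lambda)+4\eta W.$$

*Here $w^\lambda$ is obtained by multiplying the weights in each bead $g$ by $\lambda_g$.*

**Proof.** Let $W_g$ be the weight of $R$ in $g$. Greedily divide the chain into $O(1/\eta)$ blocks of consecutive beads. Each block $J$ is either *small*, meaning $W_J:=\sum_{g\in J}W_g\le\eta W$, or a single heavier bead. A heavier bead gets multiplier 1.

In a small block with $W_J>0$, draw $N=\lceil\eta^{-2}\rceil$ beads independently, with probabilities $W_g/W_J$. Each draw of $g$ adds $W_J/(NW_g)$ to $\lambda_g$. All remaining multipliers are 0.

For a bead $g$ in a small block $J$ we define two numbers in $[0,W_g]$.

- $\alpha_g$ is the least weight of a subgraph of $g$ that connects the poles, connects every demand with both ends in $g$, and connects to the poles every terminal of $g$ that has a partner outside $g$.
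- $\alpha'_g$ is the least weight of a subgraph of $g$ that connects the projections of all demands with both ends in the chain and at least one end in $J$. The projection fixes $g$ and sends every other vertex of the chain to the pole of $g$ on its side.

The sum $\sum_{g\in J}\lambda_g\alpha_g$ is an average of $N$ independent variables in $[0,W_J]$ with mean $\sum_{g\in J}\alpha_g$. Its expected absolute deviation is therefore at most $\eta W_J$. The same holds for $\alpha'$.

Let $Y$ be an optimal forest for $w^\lambda$. Call a block *broken* if $Y$ does not connect its two ends inside it. We replace the part of $Y$ in each small block $J$ as follows.

1. If $J$ is not broken, then in each of its beads $Y$ meets the requirements defining $\alpha_g$. We substitute subgraphs attaining $\alpha_g$.
2. If $J$ is the first or last broken block, we substitute the spine of $J$.
3. Otherwise there are broken blocks on both sides of $J$, so no path of $Y$ leads from $J$ to an end of the chain. Every demand with an end in $J$ is thus connected inside the chain. Hence in each bead of $J$ the forest $Y$ meets the requirements defining $\alpha'_g$. We substitute subgraphs attaining $\alpha'_g$.

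To check feasibility, consider a demand. If both its ends lie in one bead of case 1, they are connected directly. Otherwise cut its path in $Y$ at the poles of the beads. In cases 1 and 2 the ends of each subpath stay connected. In case 3 the path cannot traverse $J$, so it uses an edge of $J$ only if the demand has an end in $J$. Its subpaths then join the projected pairs, which stay connected.

Case 2 costs at most $2\eta W$ in total. In cases 1 and 3, the $w$-weight of the substitute exceeds the $w^\lambda$-weight of $Y$ in $J$ by at most the deviation of the corresponding sum. These deviations total at most $2\eta W$ in expectation. ◀

A *tree of $(K,r)$-graphs* is built from disjoint $(K,r)$-graphs, its *parts*, by repeatedly identifying a marked vertex of one graph with a marked vertex of a disjoint one.

▶ **Lemma 6.** *For $K\ge2$, $r\ge1$ and $0<\eta<1$ there is $k\le(Kr/\eta)^{O(r)}$ with the following property. Let $H$ be a tree of $(K,r)$-graphs with weights $w\ge 0$, let $R$ be a union of spines of its parts, and let $D$ consist of pairs of marked vertices. Then every $x\in P_k(H,D)$ satisfies $\mathrm{opt}(H,D)\le w\cdot x+\eta\,w(R)$.*

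**Proof.** Retract $H$ onto a part by sending everything glued at one of its vertices to that vertex. By Lemma 4, the restriction of $x$ lies in $P_k$ for the retracted demands. Solutions for all the parts combine to a solution for $H$. So we may assume that there is one part.

Apply Lemma 5 with parameter $\eta/(4r)$ to each chain of the frame in turn. Then replace each maximal run of beads with multiplier 0 by an edge of weight 0, routing its inner vertices to one end. This does not lower the optimum, because the spine of the run is now free. At most $s=O((r/\eta)^3)$ beads of each chain remain. We add their frames and the new edges to the frame of $H$, which reduces the depth by one.

This round does not increase $w\cdot x$ or $w(R)$ in expectation, and it lowers the expected optimum by at most $\eta w(R)/r$. After $r$ rounds there are no chains and at most $K(2sK)^r$ marked vertices. Let $k$ be the square of this number. There are then at most $k$ distinct demands, so by Lemma 4 the final optimum is at most the final cost of $x$. Taking expectations proves the lemma. ◀

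## 4 Reducing minor-free graphs to bounded depth

▶ **Theorem 7.** *For $h\ge4$ and $0<\varepsilon<1$ there are $r,C\le2^{O(1/\varepsilon^2)}$ and $K\le h^{O(1)}2^{O(1/\varepsilon^2)}$ with the following property. Let $G$ be a connected $K_h$-minor-free graph with positive integer weights $w$. Let $S$ be a subtree with at least one edge, let $x\in\mathbb R_+^E$, and put $\Omega=w(S)+w\cdot x$. Then there are a tree $H$ of $(K,r)$-graphs with weights $w_H\ge0$ and a routing $\psi$ of $G$ in $H$, sending $V(S)$ to marked vertices, such that*

- *(a) $\mathrm{opt}(G,D)\le\mathrm{opt}(H,\psi D)+\varepsilon\Omega$ for every demand set $D$ on $V(S)$;*
- *(b) $w_H\cdot\psi x\le w\cdot x+\varepsilon\Omega$;*
- *(c) the parts of $H$ have spines of total weight at most $C\Omega$.*

Throughout this section $O(\cdot)$ hides absolute constants, and $\Lambda=\Theta(1/\varepsilon)$ is a sufficiently large multiple of 4.

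Multiply the weights by a large integer and subdivide all edges into unit edges. We write $|A|$ for the number of edges of a subgraph $A$, and $d$ for distance in $G$. After this scaling, $S$ is an induced subgraph, and at most $|S|/\Lambda$ of its edges have an end whose degree in $S$ differs from 2. The *height* of a vertex is its distance from $S$.

### 4.1 Lines and separators

Put $\theta_j=1000^j$ and $B_0=S$.

▶ **Lemma 8.** *For $j\ge1$ there are trees $B_j\subseteq G$, sets $Z_j\subseteq V(B_j)$ containing all vertices of degree other than 2, and numbers $\Delta_j\ge0$ with $\sum_j\Delta_j\le|S|$, such that the following hold with $\theta=\theta_j$.*

1. *All vertices of $B_j$ have height at most $\theta$, and all vertices of $S$ are within $2\theta$ of $B_j$.*
2. *$(|Z_j|-1)\theta=O(\Delta_j)$.*
3. *Let $p,q\in V(B_j)$ with $d(p,q)\le8\theta$. If $p$ is more than $300\theta$ from $Z_j$ along $B_j$, then $q$ is within $300\theta$ of $p$ along $B_j$.*
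4. *The set $Z_j$ divides $B_j$ into $|Z_j|-1$ paths, called segments. Call a subpath of a segment slack if its length is at most $300\theta$ and more than twice the distance between its ends. Only $O(\Delta_j)$ vertices lie on slack paths.*
5. *For any indices $0=j_0<j_1<\cdots$ we have $\sum_i|B_{j_{i-1}}\setminus B_{j_i}|\le6|S|$.*

**Proof.** Let $A_0=S$. Among all trees $A$ whose vertex set has Hausdorff distance at most $\theta_{j+1}$ from $V(S)$, let $A_{j+1}$ minimize $|A|+\frac14|A\setminus A_j|$. Write the minimum as $|A_j|-\Delta_j$. Since $A_j$ is a candidate, $\Delta_j\ge0$. Telescoping gives

$$\sum_j\Delta_j+\tfrac14\sum_j|A_{j+1}\setminus A_j|\le|S|,\qquad\text{and hence}\qquad\sum_j|A_j\setminus A_{j+1}|\le5|S|.$$

Root $A_j$ anywhere. Let $B_j$ consist of the root and all vertices that have a descendant $\theta$ levels below them. This gives (1). As $B_j$ is a candidate for $A_{j+1}$, we have $|A_j\setminus B_j|\le\Delta_j$, which gives (5).

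More generally, suppose that deleting $a$ edges of $B_j$ and adding $b$ edges yields, after discarding isolated vertices, a connected graph within Hausdorff distance $900\theta$ of $B_j$. A spanning tree of this graph is a candidate, so

$$a-\tfrac54b\le\Delta_j.\tag{$*$}$$

If $B_j$ is a single vertex, let $Z_j$ consist of it. Otherwise, let $Z'$ be the set of its vertices of degree other than 2. Below the non-root leaves of $B_j$ lie disjoint paths of $\theta$ edges of $A_j\setminus B_j$. Hence $|Z'|\le4\Delta_j/\theta$.

Call $p$ *crowded* if it violates (3) with $Z'$ in place of $Z_j$, and fix a witness $q_p$. Let $Z''$ be a maximal set of crowded vertices that are pairwise more than $300\theta$ apart along $B_j$. Then $Z_j=Z'\cup Z''$ satisfies (3).

To bound $|Z''|$, delete for each $p\in Z''$ the stretch formed by the first $100\theta$ edges of the tree path from $p$ to $q_p$, together with its inner vertices. These stretches are disjoint and unbranched, so $|Z''|+1$ pieces remain. A piece incident with $t$ stretches contains at most $t$ vertices of $Z''$. The sum of $\max(t-2,0)$ over all pieces is at most $|Z'|$. Thus at least $(|Z''|-|Z'|)/2$ pieces meet $Z''$.

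Each $p\in Z''$ has a path of length at most $58\theta$ to another piece: go to $q_p$ and, if $q_p$ was deleted, continue to the nearer end of its stretch. We can therefore choose $n'\ge(|Z''|-|Z'|)/4$ of these paths that form a forest on the pieces. Add them, and restore all but $n'$ stretches so that the result is connected. By $(*)$, $n'(100-72.5)\theta\le\Delta_j$. This proves (2).

For (4), a minimal family of slack paths with the same union as all slack paths splits into two edge-disjoint subfamilies. Replace each path of the longer subfamily by a shortest path between its ends. By $(*)$ that subfamily has total length at most $\frac83\Delta_j$, and (4) follows. ◀

Minor-freeness enters only through the next lemma, which is proved in Appendix A.

▶ **Lemma 9.** *Let $G$ be $K_h$-minor-free, $T\subseteq V(G)$, $\rho\ge1$ and $0<\gamma<1$. There are at most $\gamma|T|$ paths of length at most $\rho$, with total vertex set $Q$, such that $T\setminus Q$ can be partitioned into groups of size at most $(h/\gamma)^{O(1)}$ whose pairwise distances in $G-Q$ exceed $\rho$.*

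### 4.2 Setting up the construction

For $j\ge1$ choose an integer $a_j\in[\theta_j/2,\theta_j)$ that minimizes the total $x$-value $b_j$ of the edges between heights $a_j$ and $a_j+1$. Then $\sum_j\theta_jb_j\le2\,w\cdot x$. Put $a_0=0$.

Let $m=\Lambda^2$ and $j_0=0$. For $i\ge1$ let $j_i=\nu+im$, where $0\le\nu<m$ minimizes $\sum_{i\ge1}(\Delta_{j_i}+\theta_{j_i}b_{j_i})$. Put $L_0=1$ and $L_i=\Lambda\theta_{j_i}$. By Lemma 8(2), the numbers $q_i=L_i(|Z_{j_i}|-1+b_{j_i})$ satisfy

$$\sum_{i\ge1}q_i=O(\Omega/\Lambda).\tag{1}$$

Starting from $H=G$, we modify $H$ and the routing in rounds. We also maintain a set $X\subseteq E$ of *purchased* edges and a *location* $\mathrm{loc}(u)\in V(G)$ for each vertex of $H$. Original vertices are located at themselves, and those of $S$ are never removed. The following will always hold.

> (★) The weight of each edge $uv$ of $H$ is at least the distance from $\mathrm{loc}(u)$ to $\mathrm{loc}(v)$ in $G/X$.

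This implies $\mathrm{opt}(G,D)\le\mathrm{opt}(H,\psi D)+|X|$. The *expense* of an operation is the number of edges it purchases plus the increase, if any, of $w_H\cdot\psi x$. For (a) and (b) it suffices that the total expense is $O(\Omega/\Lambda)$.

Two operations recur. To *split* an edge $uv$ at a vertex $p$ is to replace it by new edges $up$ and $pv$ and to route it along them, discarding loops. If $p$ and $p'$ are joined by a path of weight 0, we may *move* the end of an edge or chain from $p'$ to $p$. Moving has no expense and preserves (★).

After round $i$, the graph $H$ consists of:

- the subgraph of $G$ on the vertices of height above $a_{j_i}$;
- a *skeleton*, whose vertices are called *portals*;
- *attachment* edges between these two graphs;
- finished parts, glued in a tree-like way at portals or marked vertices.

The skeleton has two kinds of edges, *cells* and *free edges*, and the following invariants hold.

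**(I1)** The portals $p$ have distinct *anchors* $\mathrm{pos}(p)\in V(B_{j_i})$ with $d(\mathrm{loc}(p),\mathrm{pos}(p))\le L_i$. Each vertex of $S$ is within $5L_i$ of an anchor.

**(I2)** A cell is a chain between two portals. Its *arc*, the path of $B_{j_i}$ between their anchors, has length between $L_i$ and $3L_i$. Arcs are edge-disjoint, and a path of $G$ of length at most $L_i/\Lambda$ meets at most two arcs. Each cell contains a *guide*: a path of unit edges between its ends that is at least as long as the distance in $G$ between their locations.

**(I3)** Some portals are *centres*. A free edge has weight 0 and joins two centres whose anchors are within $22L_i$. Every portal that is not a centre is incident with exactly two cells. We write $z_i$ for the total number of centres and free edges.

**(I4)** Each edge $e$ of $G$ from height $a_{j_i}$ to a vertex $v$ of height $a_{j_i}+1$ is represented by one attachment $pv$ of load $x_e$. Its weight lies in $[L_i,10L_i]$ and is at least $d(\mathrm{loc}(p),\mathrm{pos}(p))+d(\mathrm{pos}(p),v)$.

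For $i=0$ the skeleton is $S$, and each portal is its own anchor. We purchase the edges of $S$ that have an end of degree other than 2, make them free, and declare their ends centres. Every other edge of $S$ is a cell with a single bead. Both $z_0$ and the expense are $O(\Omega/\Lambda)$.

### 4.3 One round

Consider round $i\ge1$. Write $\tau=\theta_{j_i}$, $L=L_i=\Lambda\tau$, $\ell=L_{i-1}$, $B=B_{j_i}$, $B^-=B_{j_{i-1}}$ and $Z=Z_{j_i}$. Then $22\ell\le\tau$ and $L/\ell\le\beta:=\Lambda\cdot1000^{2m}$.

Let $M$ be the graph on the old portals and the vertices of height in $(a_{j_{i-1}},a_{j_i}]$. Its edges are the old skeleton edges and the *plain* edges, meaning the attachments and the edges of $G$ within this range of heights. The *position* of an old portal is its old anchor, and every other vertex of $M$ is its own position. Adjacent vertices of $M$ have positions within distance $\tau$. For a plain edge, this distance is also at most its weight.

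Let $y_i$ be the sum of load times weight over the plain edges, and put

$$g_i=|B^-\setminus B|+\Delta_{j_i}+z_{i-1}\ell.$$

**Step 1: coordinates.** For each vertex $u$ of $G$ of height at most $\tau$, fix a nearest vertex $\pi(u)$ of $B$. Then $d(u,\pi(u))\le3\tau$.

Let $\sigma$ be a segment with $|\sigma|\ge7L$, and number its vertices $q$ consecutively by $s(q)\in\{0,\dots,|\sigma|\}$. Its *tube* consists of all $u$ with $\pi(u)\in\sigma$ and $L\le s(\pi(u))\le|\sigma|-L$. On the tube define

$$\varphi(u)=\min\{s(q)+300\,d(u,q): q\in V(B),\ d(u,q)\le5\tau\}.$$

By Lemma 8(3), each eligible $q$ lies on $\sigma$ within $300\tau$ of $\pi(u)$. Comparing with $q=\pi(u)$ shows that a minimizer is within $4\tau$ of $u$. It is therefore eligible for every $v$ within $\tau$ of $u$. For $u,v$ in the tube we obtain

$$|\varphi(u)-s(\pi(u))|\le900\tau,\qquad|\varphi(u)-\varphi(v)|\le300\,d(u,v)\ \text{ if }d(u,v)\le\tau.\tag{2}$$

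A vertex $u$ of $\sigma$ in the tube has $\varphi(u)=s(u)$ unless it lies on a slack path.

Suppose that $\frac32L\le\varphi(u)\le|\sigma|-\frac32L$. By Lemma 8(3), every $v$ of height at most $\tau$ with $d(u,v)\le2\tau$ then lies in the same tube and has $\varphi(v)=\varphi(u)\pm O(\tau)$. We apply $\pi$ and $\varphi$ to vertices of $M$ through their positions.

**Step 2: cuts.** For every such segment and every integer $t\ge1$ with $(2t+3)L\le|\sigma|$, choose a *cut* $c_t$ uniformly among the $L$ half-integers in $(2tL,(2t+1)L)$. The vertices of $M$ in the tube whose $\varphi$-value lies between two consecutive cuts form a *slice*. An edge *crosses* a cut if its ends lie in the tube on opposite sides of it.

By Step 1, every edge leaving a slice crosses one of its two cuts. A vertex $u$ in no slice has $\pi(u)$ within $6L$ of $Z$ along $B$.

By (2), the expected total load of the crossing plain edges is $O(y_i/L)$. If $n'$ skeleton edges cross a cut, call $\max(n'-1,0)$ its *surplus*. We claim that the expected total surplus is $O(g_i/L)$.

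A free edge crosses with probability $O(\ell/L)$. If a cell crosses a cut, then so does a unit edge of its arc, and arcs are edge-disjoint. Among the edges of $\sigma$ with $\varphi=s$ at both ends, at most one crosses a given cut. Any other edge of $B^-$ in a tube lies outside $B$ or touches a slack path. There are $O(g_i)$ such edges, and each crosses with probability $O(1/L)$. This proves the claim. By Markov's inequality we can fix cuts for which both bounds hold.

Each cut $c$ receives a new portal $p$, anchored at the vertex of $\sigma$ numbered $\lceil c\rceil$. If some skeleton edges cross $c$, then $p$ is the upper end, in terms of $\varphi$, of one of them. Otherwise $p$ is a new vertex located at its anchor. The ends of all crossing edges have positions and locations within $O(\tau)$ of this anchor.

For every upper end $p'\ne p$ of a crossing skeleton edge, purchase a shortest path between the locations of $p$ and $p'$ and add an edge $pp'$ of weight 0. Move the ends of the crossing skeleton edges to $p$. Split each crossing plain edge at $p$, giving both halves weight $C_0\tau$ for a large absolute constant $C_0$.

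The expense is $O((g_i+y_i)/\Lambda)$. Each slice now meets the remainder of $M$ only in the portals of its two cuts, which we call its *poles*.

**Step 3: centres.** Call a slice *heavy* if it contains more than $\Lambda L/\ell$ old portals, and *light* otherwise. Let $N$ be the number of old portals outside the light slices. We claim that

$$L\cdot\#\{\text{heavy slices}\}=O(g_i/\Lambda),\qquad\ell N=O(g_i+q_i).\tag{3}$$

There are at most $g_i/\ell$ old centres. Any $n'$ other old portals are incident with arcs of total length at least $n'\ell$. The edges of these arcs outside $B$ contribute $O(g_i)$, summed over all slices and the vertices in no slice.

For the edges inside $B$ we use Lemma 8(3). For the portals of one slice, they lie on a subpath of $\sigma$ of length $O(L)$. For the portals in no slice, they lie within $7L$ of $Z$ along $B$, so there are $O(L(|Z|-1))$ of them. In a heavy slice the term $O(L)$ is less than half of $\ell$ times the number of old portals. This proves (3).

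The new centres are:

- a new vertex located and anchored at each vertex of $Z$;
- the portals of the first and last cut of each segment;
- the poles of the heavy slices.

The *rest* consists of the vertices of $M$ that are neither new centres nor in light slices. The position of each vertex $u$ of the rest is within $7L$ of the location of some new centre $\zeta(u)$.

Consider the graph in which two new centres are adjacent if their locations are within $20L$. Add a spanning forest of it to $H$ as the new free edges, purchasing the corresponding shortest paths. Call the components of this forest *classes*.

Split each edge from a vertex $u$ of height $a_{j_i}$ to height $a_{j_i}+1$, giving both halves weight $10L$. We split at a pole of the slice of $u$ if $u$ is in a light slice, and at $\zeta(u)$ otherwise. The outer halves are the new attachments.

The expense of this step is $O(q_i+g_i/\Lambda)$. If $|Z|\ge2$, then also

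$$z_iL_i=O(q_i+g_i/\Lambda).\tag{4}$$

**Step 4: light slices become cells.** Every slice contains an old portal. Indeed, the vertex of $\sigma$ midway between its cuts is within $\tau+5\ell\le2\tau$ of an old anchor.

Call a light slice *simple* if it contains no old centre and both of its cuts have surplus 0. All its old portals then have degree two in the old skeleton. Cells form no cycle, since their arcs are edge-disjoint paths of a tree. Hence the old cells of a simple slice form one path from pole to pole through all its old portals.

Let $p_0,\dots,p_n$ be the portals on this path, and let $\Gamma$ be the concatenation of the guides. Call the slice *flat* if

$$|\Gamma|\le d(\mathrm{loc}(p_0),\mathrm{loc}(p_n))+\ell/\Lambda.$$

Suppose that the slice is flat. The distance from $p_0$ to $p_t$ along $\Gamma$, minus $d(\mathrm{loc}(p_0),\mathrm{loc}(p_t))$, is non-decreasing in $t$ by (I2). It therefore always lies in $[0,\ell/\Lambda]$.

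Map each non-portal vertex $v$ of the slice to the vertex of $\Gamma$ at distance $\min\{d(\mathrm{loc}(p_0),v),|\Gamma|\}$ from $p_0$.Route the plain edges of the slice, and the halves created in Steps 2 and 3, along $\Gamma$. Then delete them together with the non-portal vertices. Each such edge weighs at least the distance in $G$ between the locations of its ends, and at least $\ell$ if one end is a portal. Its route is thus at most $1+1/\Lambda$ times its weight, and the total expense is $O((y_i+q_i)/\Lambda)$. The new cell is the concatenation of the old chains, with guide $\Gamma$. No new bead is created.

Every other light slice becomes a cell consisting of a single *new bead*. The chains of this bead are the old cells of the slice. Everything else in the slice forms its frame, in which the old portals and the poles are marked.

As its guide we add a copy of a shortest path between the locations of the poles, with each vertex located at its original. This path has length at most $5L$. We also add a *star* from one pole to all other marked frame vertices, with weights equal to the distances between their locations. These additions carry no load and respect (★).

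**Step 5: the rest is finished.** Apply Lemma 9 to the anchors of the old portals in the rest, with $\rho=\Lambda L$ and $\gamma=1/(\Lambda^3\beta)$. Purchase the resulting paths and divide each into $O(\Lambda)$ subpaths of length at most $L$. For each subpath within $8L$ of the location of a new centre, purchase a shortest connection to one such location.

For each edge $e=uv$ of $M$ with both ends in the rest, let $P_e$ be its arc if $e$ is a cell. Otherwise let $P_e$ be a shortest path between the positions of $u$ and $v$.

Suppose first that $P_e$ meets $Q$. The meeting point is connected by purchased edges to the location of a centre within $17L$ of $\mathrm{loc}(\zeta(u))$, and hence to $\mathrm{loc}(\zeta(u))$ itself.

- If $e$ is plain, split it at $\zeta(u)$, dividing its weight according to the meeting point. This has no expense, and (★) holds by (I4).
- If $e$ is a skeleton edge, purchase $P_e$ and paths from its ends to the locations of $u$ and $v$, at expense $O(\ell)$. Join $u$ and $v$ to $\zeta(u)$ by edges of weight 0. If $e$ is free, route it along these edges and delete it. If $e$ is a cell, move its ends to two new vertices with the locations of $u$ and $v$, each joined to $\zeta(u)$ by an edge of weight 0.

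By (I2), $Q$ meets $O(\gamma N\Lambda\rho/\ell)$ arcs. By (3), the expense of Step 5 so far is

$$O(\gamma N\Lambda^2L+z_{i-1}\ell)=O((g_i+q_i)/\Lambda+z_{i-1}\ell).$$

For the remaining edges, choose a uniform half-integer radius in $(0,\rho/4)$. Consider the neighbourhoods of the groups with this radius in $G-Q$. They are disjoint, and at most one of them can ever reach a given path $P_e$ that avoids $Q$.

Each remaining skeleton edge has both anchors in one group. A remaining plain edge $uv$ has exactly one end in a neighbourhood with probability at most $4|P_e|/\rho$. If this happens, split it at $\zeta(u)$ into halves of weight $8L$. For some radius the expense is $O(y_i/\Lambda)$.

Now consider a component of the rest, viewing cells as edges and including the new vertices. It contains old portals from at most one group, or a single portal anchored in $Q$, or it is a single moved cell. By (I2), each portal is incident with at most two cells.

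Each centre adjacent to a vertex $u$ of the rest is located within $8L$ of the position of $u$. All centres adjacent to one component therefore belong to one class. Move all edges and chains between the component and these centres to a single centre. The component and this centre become a finished part. Its marked frame vertices are the centre, the old portals and the ends of chains.

This completes the round. The new portals are the centres and the portals of the cuts.

The invariants (I1), (I3) and (I4) follow directly from Steps 2 and 3 and Lemma 8(1). For (I2), consecutive cuts are between $L$ and $3L$ apart. Moreover, by Lemma 8(3), two vertices on arcs that are within $\tau$ in $G$ are within $300\tau<L$ along $B$. So a path of length $\tau=L/\Lambda$ meets at most two arcs.

We stop after the first round with $|Z|=1$. Such a round exists, because $A_j$ is a single vertex once $\theta_j\ge|S|$. Only one portal then remains. Together with the vertices of greater height it forms the last part.

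### 4.4 Proof of Theorem 7

By Lemma 8(5), (1) and (4),

$$\sum_ig_i\le7|S|+\sum_iz_{i-1}L_{i-1}\le O(\Omega)+O\Big(\sum_ig_i/\Lambda\Big).$$

Hence $\sum_ig_i=O(\Omega)$ and $\sum_iz_{i-1}L_{i-1}=O(\Omega/\Lambda)$. By (I4), $\sum_iy_i\le w\cdot x+10\sum_iq_i=O(\Omega)$. Round $i$ has expense

$$O\big(q_i+z_{i-1}L_{i-1}+(g_i+y_i)/\Lambda\big),$$

so the total expense is $O(\Omega/\Lambda)$. Every frame has at most $K=(h\Lambda\beta)^{O(1)}$ marked vertices and chains. It remains to bound the depth.

Give each bead created in round $i$ the *size* $L_i$. The number of light slices of round $i$ that are not simple is at most $z_{i-1}+O(g_i/L_i)$. Their total size over all rounds is thus $O(\beta\Omega)$.

Consider the total length of the guides of the current cells. It is initially at most $|S|$, and it changes as follows.

- A flat slice leaves it unchanged.
- A light slice that is not simple increases it by at most $5L_i$.
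- A simple slice that is not flat decreases it by more than $L_{i-1}/\Lambda\ge L_i/(\Lambda\beta)$.
- Finishing a part does not increase it.

This length stays non-negative, so all new beads together have size $O(\Lambda\beta^2\Omega)$.

Let $r=\Lambda^2\beta^2$. The *generation* of a new bead is the number of beads that properly contain it. Choose the residue class of generations modulo $r$ with the least total size.

For each new bead in this class, with poles $p$ and $p'$, purchase a shortest path between their locations in $G/X$. By (★), applied to its guide, this costs at most five times its size. Put an edge $pp'$ of weight 0 in its place in the chain. Move the edges of the bead at $p'$ to a new vertex with the same location, joined to $p$ by an edge of weight 0. The bead becomes a separate part glued at $p$. The expense is $O(\Omega/\Lambda)$, and all parts now have depth at most $r$.

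Finally, the single-edge beads and the stars of Step 4 form spines. A star has $O(\Lambda\beta)$ edges, each of weight at most a constant times the size of its bead. The total weight is therefore $O(\Lambda^2\beta^3\Omega)$. As $\beta=2^{O(\Lambda^2)}$, the theorem follows. ◀

## 5 From additive to multiplicative error

▶ **Lemma 10.** *For $h\ge4$ and $0<\varepsilon<1$ there is $k\le h^{2^{O(1/\varepsilon^6)}}$ with the following property. Let $G$ be connected and $K_h$-minor-free, and let $x\in P_k(G,D)$. Suppose that every cut separating two terminals has $x$-value at least $\varepsilon^2$. Then $\mathrm{opt}(G,D,w)\le(1+\varepsilon)\,w\cdot x$ for all $w\ge0$.*

**Proof.** By continuity and scaling we may assume that the weights are positive integers. We may also assume that there are at least two terminals. The vector $x/\varepsilon^2$ is feasible for the cut relaxation of STEINER TREE on all terminals. By [1, 13], some tree $S$ containing them has $w(S)\le2\,w\cdot x/\varepsilon^2$. Hence $\Omega\le3\,w\cdot x/\varepsilon^2$.

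Apply Theorem 7 with accuracy $\varepsilon'=\varepsilon^3/9$, and then Lemmas 4 and 6 with $\eta=\varepsilon'/C$. This gives

$$\mathrm{opt}(G,D)\le w\cdot x+3\varepsilon'\Omega\le(1+\varepsilon)\,w\cdot x.\qquad◀$$

**Proof of Theorem 1.** The second inclusion is immediate. For the first, let $\varepsilon\le1/20$ and take $k$ from Lemma 10. Put $\alpha=1+17\varepsilon\le2$. We show that $\mathrm{opt}(G,D,w)\le\alpha\,w\cdot x$ for all $x\in P_k(G,D)$ and $w\ge0$. By separation this implies $\alpha x\in SF(G,D)$, and rescaling $\varepsilon$ proves the theorem.

We use induction on $|D|$, over all connected $K_h$-minor-free graphs. If Lemma 10 applies, we are done.

Otherwise take a Gomory-Hu tree [14] for the capacities $x$. Among the sides of its edges of value below $\varepsilon^2$ that separate terminals, let $U$ be a side with the fewest terminals. Then $x(\delta(U))<\varepsilon^2$, where $\delta(U)$ is the set of edges leaving $U$. By minimality, no cut of value below $\varepsilon^2$ separates two terminals in $U$.

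Since $x\in P_1$, no demand crosses $\delta(U)$. Thus $D$ splits into non-empty sets $D_1$ inside $U$ and $D_2$ outside $U$.

Let $F_1,F_2,\dots$ be the components of an optimal forest for $D_1$, and let $\mu$ be its weight. Let $N_t$ be the set of points, including points inside edges, within distance $w(F_t)/\varepsilon$ of $F_t$. Subdivide edges so that each $N_t$ is a subgraph, adding to $U$ the new vertices on edges inside $U$.

Let $E_1$ be the set of edges of $\bigcup_tN_t$ with both ends in $U$, and put $\xi=\sum_{e\in E_1}w_ex_e$. Define

$$w_1=w\,\mathbf 1_{E_1}+\mu\,\mathbf 1_{\delta(U)},\qquad w_2=w\,\mathbf 1_{E\setminus E_1}+\frac{6\mu}{\varepsilon}\,\mathbf 1_{\delta(U)}.$$

*Claim 1: $\mu\le(1+\varepsilon)\,\mathrm{opt}(G,D_1,w_1)$.*

Let $Y$ be optimal for $D_1$ and $w_1$. If $Y$ uses $\delta(U)$ the claim is clear, so assume that it does not, and put $Y_1=Y\cap E_1$.

Consider a demand in $F_t$ that $Y_1$ does not connect. From each of its ends, the path of $Y$ follows $Y_1$ until it leaves $N_t$. Both ends therefore lie in components of $Y_1$ of weight at least $w(F_t)/\varepsilon$, while their distance is at most $w(F_t)$.

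Take a spanning forest of the graph that these demands form on the components of $Y_1$, and add a shortest path for each of its edges. Root the forest and charge each path to the child component. The added weight is at most $\varepsilon w(Y_1)$, and all of $D_1$ is now connected. This proves the claim.

Lemma 10 applies to $D_1$, so Claim 1 gives $\mu\le(1+\varepsilon)^2(\xi+\varepsilon^2\mu)$. Hence

$$\mu\le(1+3\varepsilon)\,\xi.\tag{5}$$

*Claim 2: $\mathrm{opt}(G,D_2,w)\le\mathrm{opt}(G,D_2,w_2)$.*

Let $Y$ be an inclusion-minimal optimal forest for $D_2$ and $w_2$, and suppose that it has $n'$ edges in $\delta(U)$. No terminal of $D_2$ lies in $U$. The part of $Y$ inside $U$ therefore decomposes into at most $2n'$ paths, when we cut it at its branch vertices and at the ends of these $n'$ edges.

Traverse each of these paths. On reaching an edge of $E_1$, say in $N_t$, take a shortest path to the last vertex of the path in $N_t$. Each $N_t$ is used at most once per path. The shortcuts of one path thus weigh at most

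$$\sum_t\Big(\frac{2w(F_t)}{\varepsilon}+w(F_t)\Big)\le\frac{3\mu}{\varepsilon}.$$

All shortcuts together weigh at most $6n'\mu/\varepsilon$, which $w_2$ already charges on $\delta(U)$. This proves the claim.

We have $w_2\cdot x\le w\cdot x-\xi+6\varepsilon\mu$. By Claim 2, the induction hypothesis and (5),

$$\begin{aligned}\mathrm{opt}(G,D,w)&\le\mu+\alpha\,(w\cdot x-\xi+6\varepsilon\mu)\\&\le(1+12\varepsilon)(1+3\varepsilon)\,\xi+\alpha\,(w\cdot x-\xi)\\&\le\alpha\,w\cdot x.\qquad◀\end{aligned}$$

## A Separating with short paths

**Proof of Lemma 9.** Call a path *short* if its length is at most $\rho$. Single vertices count as short paths. Let $N=|T|\ge3$. We first find $O(h^2\sqrt N\log N)$ short paths after whose removal the remaining vertices of $T$ form two sets, each of size at most $2N/3$, with no short path between them.

We maintain disjoint sets $T_1,T_2\subseteq T$, initially $T$ and $\emptyset$. The other vertices of $T$ are called *dropped*. We also maintain a family $\mathcal K$, initially empty, of disjoint, pairwise adjacent, connected subgraphs that avoid $T_1$. Since $G$ is $K_h$-minor-free, $|\mathcal K|<h$. The invariant is that every short path from $T_1$ to $T_2$ meets a member of $\mathcal K$.

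Let $G'$ be the graph on $T_1$ in which two vertices are adjacent if a short path avoiding $\mathcal K$ joins them. While $|T_1|>2N/3$, apply the first possible rule.

1. If a non-empty set $U\subseteq T_1$ with $|U|\le|T_1|/2$ has at most $|U|/\sqrt N$ neighbours outside $U$ in $G'$, move $U$ to $T_2$ and drop these neighbours.
2. If some member of $\mathcal K$ is not the first member met by any short path starting in $T_1$, discard it.
3. Otherwise, since rule 1 fails, every ball of radius $O(\sqrt N\log N)$ in $G'$ contains more than half of $T_1$. Hence $G'$ has diameter $O(\sqrt N\log N)$. Since rule 2 fails, each member of $\mathcal K$ is reached from $T_1$ by a short path that meets $\mathcal K$ only in its last vertex. Remove these last vertices, and join the starting vertices to one fixed vertex of $T_1$ using shortest paths of $G'$. The result is a connected union of $O(h\sqrt N\log N)$ short paths that is disjoint from, and adjacent to, every member of $\mathcal K$. Add it to $\mathcal K$ and move its vertices in $T_1$ to $T_2$.

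Each rule preserves the invariant. Rules 1 and 3 shrink $T_1$, and rule 2 shrinks $\mathcal K$, so the process ends.

At most $\sqrt N$ vertices are dropped. Just before the last step, $|T_2|\le N-|T_1|$ and $|T_1|>2N/3$. That step moves to $T_2$ either at most $|T_1|/2$ vertices or only vertices covered by $\mathcal K$. So at most $2N/3$ vertices of $T_2$ are left uncovered. The dropped vertices and the paths forming $\mathcal K$ are the required short paths.

We now recurse on the two sets, always in $G$, until they have size at most $K_0$. Removing further paths only increases distances. A split of a set of size $n'$ uses $O(h^2\log n'/\sqrt{n'})$ paths per element, and sizes decrease geometrically along the recursion. The total number of paths is therefore $O(Nh^2\log K_0/\sqrt{K_0})$. This is at most $\gamma N$ for some $K_0\le(h/\gamma)^{O(1)}$. ◀
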